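# Causes for Query Answers under Inclusion Dependencies: A Dichotomy for Natural Joins with Typed, Non-Cascading Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

The actual causes for an answer to a conjunctive query can be recognized in polynomial time when there are no integrity constraints. The problem is known to become NP-complete for some queries and inclusion dependencies. We classify it for every self-join-free natural-join query and every typed, non-cascading set of inclusion dependencies, which includes every typed source-to-target set. In each case the problem is in PTIME or NP-complete, in data, and a polynomial-time syntactic test tells which. Outside this class we prove two coarser dichotomies. Assuming P ≠ NP and allowing additional predicates, they identify the sets of functional and inclusion dependencies that are tractable for all conjunctive queries, and the Boolean conjunctive queries that are tractable under all such sets.

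## 1 Introduction

To explain an event by its causes is to say what would have happened had things been different. In a database, the event is a query answer, and the alternative situations are obtained by deleting tuples. Integrity constraints (ICs) rule out some of those situations. They therefore affect both which tuples are causes and how hard it is to find them.

Query-answer causality (QA-causality) was defined in [13], following the account of actual causation in [7]. Without ICs, causes for conjunctive queries and their unions can be recognized in polynomial time [13, 14].

In [15], Salimi and Bertossi extended the definition to databases with ICs, and showed that recognizing causes is NP-complete for *some* conjunctive query and inclusion dependencies (INDs). The journal version [1] and later work [2] also state the result in this existential form. To our knowledge, the queries and dependencies responsible for hardness have not been characterized. In this work we obtain three classifications.

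- Our main result, Theorem 1, classifies each pair formed by a self-join-free natural-join query and a *typed, non-cascading* set of INDs. Typed INDs relate equally named attributes. Non-cascading means that a relation passes on only attributes through which it is referenced. The problem is NP-complete if one of two patterns occurs, and in PTIME otherwise.
- Theorem 2 classifies arbitrary sets of INDs and functional dependencies (FDs) by their hardest conjunctive query.
- Theorem 3 classifies arbitrary Boolean conjunctive queries, with self-joins allowed, by their hardest set of INDs and FDs. The lower bounds in Theorems 2 and 3 use additional predicates.

In [10], Koutris and Wijsen classified consistent query answering under primary keys for self-join-free queries, extending the two-atom case in [9]. There, one tries to falsify a query by picking a tuple from each of a family of disjoint blocks. We adapt their notions of attack and strong cycle, their method of labelling variables in reductions, and their argument for splicing query matches. Our algorithm is a greedy fixpoint, in the spirit of [5].

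Under INDs, however, some tuples cannot be deleted, and blocks *overlap* when a relation is referenced in several ways. Overlaps produce a second hard pattern, which we call a fork. Most of our effort goes into showing that there is no third one. A typing condition similar to ours is used for foreign keys in [8].

## 2 Preliminaries

Each predicate $R$ of a schema has a finite, non-empty set of attributes $att(R)$. An instance is a finite set of tuples, and $t[X]$ is the restriction of tuple $t$ to $X$. Conjunctive queries (CQs), Boolean CQs (BCQs) and unions of CQs (UCQs) have no built-ins. Complexity is measured in data unless stated otherwise.

An IND has the form $R[X]\subseteq S[Y]$, with $X,Y$ non-empty, equally long lists of distinct attributes. It is *full* if $Y$ lists all of $att(S)$, and *typed* if $X=Y$. We discard the trivial INDs $R[X]\subseteq R[X]$. FDs have non-empty left-hand sides, and sets of ICs are finite.

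FDs are preserved under subsets, and INDs under unions. Every instance has a largest subset that satisfies a given set of INDs, and repeatedly deleting violating tuples computes it in polynomial time [4].

A *natural-join query* is $\mathcal Q=\pi_H(F_1\bowtie\cdots\bowtie F_m)$, where $m\ge1$ and the *atoms* $F_i$ are distinct predicates. These are the self-join-free CQs with no constants and no repetitions inside an atom, with attributes named after the variables. We reserve the word *variable* for attributes of atoms outside $H$, and write $var(F)=att(F)\smallsetminus H$.

For a fixed answer $\bar a$, a *match* consists of one tuple per atom, such that the tuples agree on shared attributes and agree with $\bar a$ on $H$. We also view a match as a valuation. A set of tuples is *match-free* if it contains no match.

**Definition 1.** A set $\Sigma$ of typed INDs is *non-cascading* if $Y\subseteq X$ whenever $R[X]\subseteq S[X]$ and $S[Y]\subseteq T[Y]$ are in $\Sigma$. ■

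This holds for all typed *source-to-target* sets, where no predicate occurs on both a left-hand and a right-hand side. It also holds for all typed sets of full INDs. Cycles are allowed.

A *chain* is a non-empty sequence of INDs of $\Sigma$, each starting at the predicate where the previous one ends. We write $R\to_X S$ if some chain leads from $R$ to $S$ and its last IND has attribute set $X$. For non-cascading $\Sigma$, attribute sets can only shrink along a chain, so $\Sigma$ then implies $R[X]\subseteq S[X]$.

Let $J(F)$ be the set of attributes of atom $F$ that belong to $H$ or to another atom. A predicate $R$ *supplies* $F$ if $R\to_X F$ for some $X\supseteq J(F)$. The query is *reduced* if no atom supplies a different atom. Deleting an atom supplied by another one preserves equivalence under $\Sigma$, so every natural-join query has an equivalent reduced one.

## 3 QA-Causality under ICs and its Decision Problem

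An instance is partitioned as $D=D^n\cup D^x$ into endogenous and exogenous tuples. We state the definition of [15] in terms of the set $W$ that remains after deleting the cause and its contingency set.

**Definition 2.** Let $D\models\Sigma$. A tuple $\tau\in D^n$ is an *actual cause for $\bar a$ under $\Sigma$* if it has a *witness*: a set $W$ with $D^x\subseteq W\subseteq D\smallsetminus\{\tau\}$ and
$$W\models\Sigma,\qquad W\cup\{\tau\}\models\Sigma,\qquad W\not\models\mathcal Q(\bar a),\qquad W\cup\{\tau\}\models\mathcal Q(\bar a).$$
$\mathcal{CDP}(\mathcal Q,\Sigma)$ is the problem of deciding this, given $(D,\bar a,\tau)$. ■

For the queries and ICs considered here, the problem is in NP. Queries that are equivalent under $\Sigma$ have the same causes, so it suffices to classify reduced queries.

**Definition 3.** A *port* of a natural-join query is a pair $p=(F_p,K_p)$, with $F_p$ an atom and $K_p\subseteq var(F_p)$ its *key*. (No key constraint is implied.)

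(a) The *zone* $Z(p)$ is the least set that contains $var(F_p)\smallsetminus K_p$, and contains $var(A)\smallsetminus K_p$ for every atom $A$ that has a variable in it.

(b) Port $p$ *attacks* port $q$ if $F_p\ne F_q$ and $K_q\cap Z(p)\neq\emptyset$.

(c) A *strong pair* consists of ports $p,q$ that attack each other, with $K_p\not\subseteq var(F_q)$.

(d) A *fork* consists of two ports on one atom, with keys incomparable under inclusion, and a third port that attacks both and is attacked by both.

(e) A set of ports is *safe* if it contains no strong pair and no fork. ■

Let $\mathcal A(p)$ consist of $F_p$ and the atoms that meet $Z(p)$. These atoms are connected to each other through variables of $Z(p)$, and all their variables lie in $Z(p)\cup K_p$. Notice also that ports that attack each other have incomparable keys.

Some INDs are made harmless by others, and must be left out of the test.

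**Definition 4.** An IND $R[X]\subseteq F[X]$ of $\Sigma$, with $F$ an atom, has the port $p=(F,X\smallsetminus H)$. It is *idle* if at least one of the following holds:

(i) $R'\to_Y F$ for some $Y\supsetneq X$, where $R'$ is $R$ or an atom.

(ii) For every $A\in\mathcal A(p)$, $R$ supplies $A$ and $att(A)\cap H\subseteq X$.

$P(\mathcal Q,\Sigma)$ is the set of ports of the non-idle INDs. ■

**Theorem 1.** Let $\Sigma$ be a non-cascading set of typed INDs, and $\mathcal Q$ a reduced natural-join query. If $P(\mathcal Q,\Sigma)$ is safe, then $\mathcal{CDP}(\mathcal Q,\Sigma)$ is in PTIME. Otherwise, it is NP-complete. ■

Reducing the query and testing safety need only graph reachability and an inspection of pairs and triples of ports. Both take time polynomial in the size of $\mathcal Q$ and $\Sigma$.

**Example 1.** Let $\mathit{Teaches}$ and $\mathit{Examines}$ have attributes $L,C,T$, for lecturer, course and term. The Boolean query $\pi_\emptyset(\mathit{Teaches}\bowtie\mathit{Examines})$ asks whether someone examines a course while teaching it. Consider the INDs
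$$\mathit{Staff}[L]\subseteq\mathit{Teaches}[L],\quad \mathit{Offered}[C]\subseteq\mathit{Teaches}[C],\quad \mathit{Session}[T]\subseteq\mathit{Examines}[T].$$
Their ports form a fork, so causality is NP-complete. Under any two of them it is in PTIME. It is also in PTIME if the third is replaced by both $\mathit{Staff}[L]\subseteq\mathit{Examines}[L]$ and $\mathit{Offered}[C]\subseteq\mathit{Examines}[C]$. ■

**Example 2.** For $\exists xyz\,(F(x,z)\wedge G(y,z))$, the INDs $R[x]\subseteq F[x]$ and $S[y]\subseteq G[y]$ give a strong pair. Thus two atoms and two unary INDs suffice for hardness.

There is also a strong pair for $\exists xyz\,(F(x,y)\wedge G(y,z)\wedge A(z,x))$ when the first attribute of each atom is referenced from a separate unary predicate. In contrast, consistent query answering is tractable for this query when those attributes are primary keys [10]. ■

Sections 4 and 5 prove Theorem 1.

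## 4 Causality and Covers

Fix $\mathcal Q$ and $\Sigma$ as in Theorem 1. Once $\bar a$ is fixed, we can regard the tuples that agree with it as tuples over the variables alone.

**Definition 5.** Let $P$ be a set of ports. An instance of the *cover problem* $\mathcal{COV}(P)$ has a table over $var(F)$ for each atom $F$, and a family of *demands*. Each demand comes with a port $(F,K)\in P$ and is a *block* of that port: the set of all $F$-tuples with some given value on $K$. A *solution* is a match-free set of tuples that meets every demand. ■

Call a port $(F,K)$ *inert* if $K\supseteq J(F)\smallsetminus H$. An inert port attacks nothing, so adding inert ports preserves safety. Single tuples are blocks of the inert ports $(F,var(F))$.

**Proposition 1.** $\mathcal{CDP}(\mathcal Q,\Sigma)$ has a polynomial-time Turing reduction to $\mathcal{COV}(P)$, where $P$ consists of $P(\mathcal Q,\Sigma)$ and the inert ports.

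**Proof:** We try each match $\mu_0$ of $D$ through $\tau$, and look for a witness containing $\mu_0\smallsetminus\{\tau\}$. Let $E=D^x\cup\mu_0$. Write $B(S,X,e)$ for the set of $S$-tuples of $D\smallsetminus\{\tau\}$ that agree with $e$ on $X$. The *requests* are:

- the singletons $\{e\}$, for $e\in E\smallsetminus\{\tau\}$;
- the sets $B(S,X,e)$, for each $e\in E$ and each IND $R[X]\subseteq S[X]$ that ends a chain starting at the predicate of $e$. We call this the IND of the request.

Let $D_0$ be the union of the requests. Since $\Sigma$ is non-cascading, we have:

$(*)$ If $t\in D_0\cup\{\tau\}$ is an $S$-tuple and $S\to_Y T$, then $B(T,Y,t)$ is a request.

A witness containing $\mu_0\smallsetminus\{\tau\}$ meets every request, as we see by following the chain. For $e=\tau$, the first step changes predicate and so lands in the witness. Conversely, by $(*)$, a match-free subset of $D_0$ that meets all requests is a witness. It remains to decide whether such a subset exists, and we may assume that no request is empty.

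Let $N$ be the set of tuples of $D_0$ that lie in no match of $D_0$. *Retain* a request if it is disjoint from $N$ and is of one of three kinds: one of the singletons, a set $B(F,X,e)$ with $X\supseteq J(F)$, or a request whose IND is not idle. The retained requests form an instance of $\mathcal{COV}(P)$ over $D_0\smallsetminus N$, and its solvability is clearly necessary.

For sufficiency, let $W$ be a solution. Let $W'$ be the union of $W$, $N$ and all requests whose IND satisfies (ii).

*$W'$ meets every request.* We use downward induction on $|X|$. The only case to check is a request $B(F,X,e)$, disjoint from $N$, whose IND satisfies (i) for some $R'$ and $Y\supsetneq X$. If $R'=R$, it contains the request $B(F,Y,e)$. If $R'$ is an atom, take a match of $D_0$ through $B(F,X,e)$, and let $r$ be its $R'$-tuple. Then $B(F,X,e)$ contains $B(F,Y,r)$, which is a request by $(*)$.

*$W'$ is match-free.* Otherwise, take a match $\mu\subseteq W'$ with the fewest tuples outside $W$. One such tuple exists, and it lies in a request $B(F,X,e)$ whose IND, with port $p$, satisfies (ii). For each $A\in\mathcal A(p)$ there is then a request $B(A,Y,e)$ with $Y\supseteq J(A)$. It is retained or meets $N$, so it contains some $s_A\in W\cup N$.

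Replace the $A$-tuple of $\mu$ by $s_A$, for all $A\in\mathcal A(p)$. Each $s_A$ agrees with $e$ on $J(A)$. An attribute of $A$ that is in $H$, or is shared with an atom outside $\mathcal A(p)$, belongs to $X$, where $e$ agrees with $\mu$. So the result is a match of $D_0$. Hence no $s_A$ is in $N$, and the new match has fewer tuples outside $W$, a contradiction. ■

For the converse reduction, let $U$ be a strong pair or a fork, and let $F,G$ be its two atoms. A *$U$-instance* is a non-empty cover instance in which:

- every tuple lies in a match;
- every tuple of an atom other than $F,G$ is a singleton demand;
- the remaining demands, called *proper*, are non-empty blocks of ports in $U$.

**Proposition 2.** If $U\subseteq P(\mathcal Q,\Sigma)$, then solvability of $U$-instances has a polynomial-time many-one reduction to $\mathcal{CDP}(\mathcal Q,\Sigma)$.

**Proof:** For each $p\in U$, fix a non-idle IND $R_p[X_p]\subseteq F_p[X_p]$ with port $p$. The sets $X_p$ are pairwise incomparable. Both $F$ and $G$ meet $Z(p)$, and $J(F_p)\not\subseteq X_p$. All attribute sets on a chain that starts at $F_p$ are contained in $X_p$. It follows that $R_p\notin\{F,G\}$, and that neither $F$ nor $G$ supplies itself. As $\mathcal Q$ is reduced, no atom supplies $F$ or $G$.

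Let $D_1$ be the tables of a $U$-instance, extended on $H$ by a fixed $\bar a$. The instance $D$ has three kinds of tuples.

- The *real* tuples are those of $D_1$ and those of one extra match $\mu_0$, which has new values for all variables. Let $\tau$ be the $F$-tuple of $\mu_0$.
- Each proper demand $\beta$, with port $p$, has a *generator* $g_\beta$. This is an $R_p$-tuple that agrees with $\beta$ on $X_p$ and has fresh values elsewhere.
- For each real tuple or generator $u$, of predicate $R$, and each $R\to_Y S$, there is a *pad* of $u$. This is an $S$-tuple that agrees with $u$ on $Y$ and has fresh values of its own elsewhere. The pad is omitted if $(S,Y)=(F_p,X_p)$ and $u$ agrees on $Y$ with a proper demand of port $p$.

The endogenous tuples are $\tau$ and the $F$- and $G$-tuples of $D_1$. By the first paragraph, every pad in $F$ or $G$ has a fresh value, so all pads and generators are exogenous. Consider any $W$ with $D^x\subseteq W\subseteq D$.

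*(a) $W\models\Sigma$ iff $W$ meets all proper demands.* Suppose it meets them. Every IND is satisfied at a real tuple or generator $u$, by a pad or by a tuple of a demand. The same holds at the pads of $u$, because they pass on only values of $u$, along longer chains. In particular, $D\models\Sigma$.

For the converse, we check that only tuples of $\beta$ satisfy the IND of its port $p$ at $g_\beta$. The tuples of $\mu_0$ do not, since $K_p\ne\emptyset$. Suppose a pad of $u$, made for $R\to_Y F_p$, does. Then $Y\supseteq X_p$ and $u$ agrees with $\beta$ on $X_p$. As the pad was not omitted, $Y\supsetneq X_p$. If $u$ is real, (i) holds. If $u$ is a generator for a port $q$, then $X_p\subseteq X_q$, so $q=p$, and again (i) holds. Both contradict non-idleness.

*(b) If $W$ contains a match $\mu$, it contains a match of real tuples.* A pad made for $R\to_Y A$ can lie in a match only if $Y\supseteq J(A)$. If it is the pad of a real tuple $u$, this forces $R=A\notin\{F,G\}$, and we replace the pad by $u$.

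Next take a generator $g_\beta$, with port $p$. Let $\mathcal G$ be the set of atoms whose tuple in $\mu$ is not real and is $g_\beta$ or one of its pads. On an attribute outside $X_p$, such a tuple has a value that occurs only in $g_\beta$ and its pads. That attribute is therefore not in $H$, and all atoms having it are in $\mathcal G$.

Suppose $\mathcal G$ contains $F$ or $G$. By connectivity it contains all of $\mathcal A(p)$. The $F$-tuple is a pad, so $R_p$ supplies $F$ and is not an atom. Then the tuples for all atoms of $\mathcal A(p)$ are pads, and (ii) holds, a contradiction.

So $\mathcal G$ avoids $F$ and $G$. Replace the tuples of $\mu$ on $\mathcal G$ by those of a match of $D_1$ through $\beta$. They are exogenous. They also fit, because on attributes in $H$ or shared with atoms outside $\mathcal G$, the old tuples carried the values of $\beta$ on $X_p$. Doing this for each generator proves (b).

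A real match that avoids $\tau$ lies in $D_1$ on all atoms connected to $F$ through variables, and these include $G$. On the other atoms we can use any match of $D_1$. Thus, if $\tau\notin W$, then $W$ is match-free iff $W\cap D_1$ is. Also, $W\cup\{\tau\}$ always contains $\mu_0$. With (a), this shows that $\tau$ has a witness iff the $U$-instance has a solution. ■

## 5 The Complexity of Covers

### 5.1 Unsafe sets of ports

**Proposition 3.** Every unsafe set of ports contains a strong pair or a fork $U$ for which solvability of $U$-instances is NP-hard.

**Proof:** In both cases we give a set of valuations, and take their projections as the tables.

*There is a strong pair.* Let it be $p=(F,K)$ and $q=(G,L)$, with $K\not\subseteq var(G)$. We reduce from 3-colourability of non-empty graphs without isolated vertices. For each edge $e$, endpoint $u$ of $e$, and colour $i$, take the following valuation.

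| variables in | value |
|---|---|
| $K\cap L$ | $0$ |
| $L\smallsetminus K$ | $u$ |
| $(K\cap var(G))\smallsetminus L$ | $i$ |
| $K\smallsetminus var(G)$ | $(i,e)$ |
| neither $K$ nor $L$ | $(u,i)$ |

There is one $F$-tuple $f_{u,i,e}$ for each triple, and one $G$-tuple $g_{u,i}$ for each pair. The blocks of $p$ are the sets $\{f_{u,i,e}:u\in e\}$, and those of $q$ are the sets $\{g_{u,1},g_{u,2},g_{u,3}\}$. All of them are demands.

Every variable outside $K$ records $u$, and every variable outside $L$ records $i$. Atoms $F$ and $G$ are connected through $Z(p)$, and also through $Z(q)$. Hence $f_{u,i,e}$ and $g_{u',i'}$ lie in a common match iff $(u,i)=(u',i')$.

Given a proper colouring $\chi$, keep the tuples $g_{u,\chi(u)}$, the tuples $f_{u,i,e}$ with $i\neq\chi(u)$, and the other tables. This is a solution. Given a solution, choose $\chi(u)$ so that $g_{u,\chi(u)}$ is in it. Both ends of $e$ cannot get colour $i$, because the demand for $(i,e)$ is met.

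*There is no strong pair.* Then there is a fork $(F,K_1),(F,K_2),(G,K_3)$. Its keys are pairwise incomparable and lie in $var(F)\cap var(G)$. Satisfiability is NP-hard with at most three occurrences per propositional letter [16]. After removing pure literals and renaming, each letter has at most two positive occurrences and at most one negative occurrence.

We build *points*, and *groups* of points of types 1, 2 and 3. There is a point for each letter and for each occurrence. The occurrences in a clause form a group of type 3. Each occurrence $c_0$ is joined to its letter $c_n$ by a *wire* $c_0,c_1,\dots,c_n$ with new interior points. Its *links* $\{c_{j-1},c_j\}$ are groups, of types $1,3,2,3,1,3,2,3,\dots$ in this order. We take $n=13$ for a first positive occurrence, $n=15$ for a second one, and $n=14$ for a negative one. Each point is then in at most one group of each type.

Call a red/blue colouring of the points *good* if every group of type 1 or 2 has a red point and every group of type 3 has a blue point. Read a red letter as true. In a good colouring, a blue $c_0$ forces the colours to alternate along its wire, so its literal is true. Conversely, a satisfying assignment gives a good colouring by alternating along every wire from its letter. So a good colouring exists iff the formula is satisfiable.

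Let $\{i,j,k\}=\{1,2,3\}$. We claim that distinct points connected through groups of types $i,j$, and also through groups of types $i,k$, share a group of type $i$. Consider two such simple paths in the incidence graph of points and groups. Any four consecutive links have all three types. So each path meets a wire in at most two segments, of at most three links each. Every cycle contains a whole wire, which has at least 13 links. The union of the paths is therefore acyclic, and they coincide. The common path uses only type $i$, so it passes through a single group.

For each point $c$, let $\nu_c(x)$ be the connected component of $c$ with respect to the groups whose types are in $\{i:x\in K_i\}$. Points in a group of type $i$ agree on $K_i$. Conversely, $K_i$ has a variable outside $K_j$ and a variable outside $K_k$. So, by the claim, distinct points that agree on $K_i$ share a group of type $i$.

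No two points share two groups, so distinct points differ on $var(F)\cap var(G)$. Each point $c$ thus has its own tuples $f_c$ and $g_c$, and $f_c,g_d$ lie in a common match iff $c=d$. Each group of type $i$ gives a block of the $i$-th port, and these are the proper demands. Colouring $c$ red when $f_c$ is kept turns a solution into a good colouring. Keeping $f_c$ for red points and $g_c$ for blue points does the converse. ■

### 5.2 Safe sets of ports

A tuple $t$ is *isolable* if some set of tuples contains $t$, meets every demand, and contains no match through $t$. Every tuple of a solution is isolable. For safe sets of ports, this local condition is enough.

**Lemma 1.** Let $P$ be safe, over at least one atom. An instance of $\mathcal{COV}(P)$ has a solution if no demand is empty and every tuple is isolable.

We prove the lemma in Section 5.3.

**Proposition 4.** If $P$ is safe, $\mathcal{COV}(P)$ is in PTIME.

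**Proof:** We use induction on the number of atoms. With no atoms, the empty set is a match, and there is no solution. Otherwise, we repeatedly delete a non-isolable tuple from its table and from the demands, which preserves solvability. We reject if a demand is empty, and accept if all remaining tuples are isolable. This is correct by Lemma 1.

To test an $F$-tuple $t$, remove atom $F$ and keep only the tuples that agree with $t$. Keep only those demands on the other atoms that lose no tuple, and erase the variables of $F$. The new instance is solvable iff $t$ is isolable, because the $F$-table and the tuples that disagree with $t$ can be added without creating a match through $t$.

Its ports are $(G,K\smallsetminus var(F))$, for $(G,K)\in P$ with $G\neq F$. Zones can only shrink, so a strong pair or fork among them would come from one in $P$. The induction hypothesis therefore applies. With $n$ tuples, at most $n^2$ tests are made, on instances no larger than the given one. ■

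Propositions 1 and 4 give the tractable side of Theorem 1. Propositions 2 and 3 give the hard side.

### 5.3 Proof of Lemma 1

We start with a property of the ports alone.

**Lemma 2.** In a safe set of ports, if $p$ attacks $q$ and a path of attacks leads from $q$ to $p$, then $K_p\subseteq var(F_q)$.

**Proof:** Let $O$ be the set of ports $r$ attacked by $p$ with $K_p\not\subseteq var(F_r)$. Since $p\notin O$, it suffices to show that $O$ is closed under attacks.

Let $r\in O$ attack $s$. By safety $r$ does not attack $p$, so $K_p\cap Z(r)=\emptyset$. As $F_r$ meets $Z(p)$, induction on the construction of $Z(r)$ gives $Z(r)\subseteq Z(p)$. Hence $K_s$ meets $Z(p)$. Moreover, $var(F_s)\subseteq Z(r)\cup K_r$, so a variable of $K_p\smallsetminus var(F_r)$ is not in $var(F_s)$. In particular $F_s\ne F_p$, and $s\in O$. ■

Suppose now that Lemma 1 fails. Take a minimal unsolvable subfamily of the demands, and restrict the tables to its union. This family is non-empty, and all tuples remain isolable.

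For a demand $\beta$, the notations $F_\beta$, $K_\beta$, $Z(\beta)$ and $\mathcal A(\beta)$, and attacks, refer to its port. Let $M(\beta)$ be the set of matches that meet $\beta$. These are the matches that agree with $\beta$ on $K_\beta$. We use three facts, of which the first two follow from minimality.

- **(M1)** No demand contains another. So distinct demands that intersect have incomparable keys.
- **(M2)** Each $\beta$ has a *near-solution*: a match-free set that meets all the other demands. It is disjoint from $\beta$, and adding any tuple of $\beta$ to it creates a match. In particular, every tuple lies in a match.
- **(M3)** If $M(\beta)$ meets $M(\gamma)$ and $K_\beta\subseteq K_\gamma$, then $M(\gamma)\subseteq M(\beta)$.

Write $\gamma\rhd\beta$ if $\gamma$ attacks $\beta$, and $M(\gamma)$ meets $M(\beta)$ but is not contained in it.

**Lemma 3.** For every demand $\beta$ and every $t\in\beta$, there is $\gamma\rhd\beta$ such that some match in $M(\gamma)$ contains $t$.

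**Proof:** Let $W$ be a near-solution for $\beta$, and let $V$ be a set showing that $t$ is isolable. For each $\gamma\ne\beta$, fix $w_\gamma\in W\cap\gamma$ and $v_\gamma\in V\cap\gamma$. For a set $\Delta$ of demands on atoms other than $F_\beta$, put
$$W_\Delta=\{t\}\cup\{v_\gamma:\gamma\in\Delta\}\cup\{w_\gamma:\gamma\notin\Delta,\ \gamma\neq\beta\}.$$
All matches in $W_\emptyset$ contain $t$. Choose $\Delta$ maximal with this property.

The set $W_\Delta$ meets every demand, so it contains a match $\mu$, and $t\in\mu$. Since $\mu\not\subseteq V$, it contains some $w_\gamma$ with $\gamma\notin\Delta$ and $F_\gamma\ne F_\beta$. By maximality, $W_{\Delta\cup\{\gamma\}}$ contains a match $\mu'$ that avoids $t$. This match must contain $v_\gamma$, and its $F_\beta$-tuple is in $W$. So $\mu'\in M(\gamma)\smallsetminus M(\beta)$.

It remains to show that $\gamma$ attacks $\beta$. Let $\mu''$ agree with $\mu$ on $Z(\gamma)$ and with $\mu'$ elsewhere. As $\mu$ and $\mu'$ agree on $K_\gamma$, it uses the tuples of $\mu$ on $\mathcal A(\gamma)$ and those of $\mu'$ on the other atoms. So $\mu''$ is a match in $W_\Delta$, and contains $t$. It therefore differs from $\mu'$ on $K_\beta$, which means that $Z(\gamma)$ meets $K_\beta$. ■

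The next lemma controls overlapping blocks. Fix distinct atoms $F,G$, and let $I=var(F)\cap var(G)$. The *cell* of an $F$- or $G$-tuple is its restriction to $I$, and the cells of a demand are those of its tuples. A demand on $F$ or $G$ is *wide* if it has at least two cells, and *inner* if its key lies in $I$. An inner demand contains every tuple of its atom in each of its cells.

**Lemma 4.** An inner demand on one of $F,G$ shares at most one cell with any demand on the other.

**Proof:** We use the following observations. In (a) and (b), $\beta$ and $\gamma$ are on different atoms among $F,G$.

(a) *If both are wide and $\beta$ is not inner, then $K_\gamma\subseteq K_\beta$.* Neither key contains $I$, so each zone meets both atoms. A variable of $K_\beta\smallsetminus I$ then lies in $Z(\gamma)$, so $\gamma$ attacks $\beta$. There is no strong pair, so $\beta$ does not attack $\gamma$. Thus $K_\gamma\smallsetminus K_\beta$, which lies in $Z(\beta)$, is empty.

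(b) *If they share a cell and $K_\beta\subseteq K_\gamma$, then every cell of $\gamma$ is a cell of $\beta$.* Each tuple of $\gamma$ lies in a match, and that match agrees with $\beta$ on $K_\beta$.

(c) *If $c$ is a cell of a wide inner demand, then every demand on the same atom with cell $c$ is wide.* This follows from (M1).

Let $W$ be a near-solution for a demand $\beta$ on $F$. By (M2), $W$ has a $G$-tuple in every cell of $\beta$. To *flip* $W$ at such a cell $c$ is to add a tuple of $\beta$ in cell $c$ and remove all $G$-tuples in cell $c$. The result is match-free. So it misses some demand, and every demand it misses is on $G$ and has cell $c$. Flips for demands on $G$ are symmetric.

*Step 1: if an inner demand shares two cells with a demand on the other atom, both are inner.* Suppose that $\gamma$ on $G$ is inner, $\beta$ on $F$ is not, and they share cells $c\ne d$. By (c) and (a), every demand on $G$ with cell $c$ has its key in $K_\beta\cap I$. Since $c$ and $d$ agree there, that demand contains all $G$-tuples in cell $d$. So flipping a near-solution for $\beta$ at $c$ misses no demand, which is impossible.

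Call two inner demands on different atoms *twins* if they share at least two cells. We must show that there are no twins.

*Step 2: twins lead to further twins.* Let $\beta$ on $F$ and $\gamma$ on $G$ be twins with a common cell $c$. By (c), all demands with cell $c$ are wide. They are also inner. Otherwise, by (a) and (b), all cells of such a demand would be cells of the twin on the other atom, contrary to Step 1. By (b), any two of them on different atoms with comparable keys are twins.

Flip a near-solution for $\beta$ at $c$, and let $\gamma'$ be a missed demand. It shares only $c$ with $\beta$, since $G$-tuples remain in the other cells of $\beta$. Hence $K_{\gamma'}$ and $K_\beta$ are incomparable.

Inner demands on different atoms with incomparable keys attack each other. So, by (M1) and the absence of forks, $\gamma'$ is the only demand on $G$ that has cell $c$ and a key incomparable with $K_\beta$. Denote it by $next(\beta,c)$. Flipping at $c$ thus turns *every* near-solution for $\beta$ into a near-solution for $next(\beta,c)$.

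Symmetrically, $\beta'=next(\gamma,c)$ shares only $c$ with $\gamma$, so $\beta'\ne\beta$. Since the ports of $\beta,\beta',\gamma'$ do not form a fork, $K_{\beta'}$ and $K_{\gamma'}$ are comparable. So $\gamma'$ and $\beta'$ are twins, and have a common cell other than $c$.

Iterating, we obtain an infinite sequence $(\beta_i,c_i)$ with $\beta_{i+1}=next(\beta_i,c_i)$ and $c_{i+1}\ne c_i$.

*Step 3: demands of the sequence on the same atom have comparable keys.* Consider the bipartite graph on the ports of $F$ and of $G$ with keys in $I$, where adjacency means incomparability. The ports of the sequence lie in one component.

Let $K_0,K_1,\dots$ be the keys along a shortest path. Then $K_i,K_{i+2}$ are comparable because there is no fork, and $K_i,K_{i+3}$ are comparable because there is no shortcut. Suppose $K_i\subseteq K_{i+2}$. Since $K_{i+3}\not\subseteq K_{i+2}$, we get $K_i\subseteq K_{i+3}$. Since $K_i\not\subseteq K_{i+1}$, we then get $K_{i+1}\subseteq K_{i+3}$. The same holds with all inclusions reversed. So $K_0,K_2,K_4,\dots$ is monotone, which proves the step.

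*Step 4: contradiction.* By Step 3 and (M1), the only demands of the sequence with cell $c_i$ are $\beta_i$ and $\beta_{i+1}$. Choose $i<j$ with $\beta_i=\beta_j$ and $\beta_i,\dots,\beta_{j-1}$ distinct. Then $c_k\ne c_i$ for $i<k<j$.

Start with a near-solution for $\beta_i$, and flip successively at $c_i,\dots,c_{j-1}$. The result is a near-solution for $\beta_j=\beta_i$. But it still contains the tuple of $\beta_i$ added by the first flip, contrary to (M2). ■

**Proof of Lemma 1:** Consider the attack graph on the ports of the demands. Choose a strongly connected component $C$ that is not attacked from outside. Call $\beta$ *top* if its port is in $C$ and there is no $\gamma\rhd\beta$ with $M(\beta)\subseteq M(\gamma)$. Among the demands with ports in $C$, one that maximizes $|M(\beta)|$ is top.

Let $\beta$ be top and $t\in\beta$. Among the demands given by Lemma 3, choose $\gamma=\gamma(\beta,t)$ with $|M(\gamma)|$ maximum. Its port is in $C$, so $K_\gamma\subseteq var(F_\beta)$ by Lemma 2. As $\beta$ is top, (M3) gives $K_\gamma\not\subseteq K_\beta$. So $\beta$ attacks $\gamma$, and $K_\beta\subseteq var(F_\gamma)$ by Lemma 2. Both demands are thus inner for the pair $F_\beta,F_\gamma$. We establish three properties.

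**(1)** *Every match through $t$ meets $\gamma$, and some tuple of $\gamma$ disagrees with $t$.* The first part holds because $K_\gamma\subseteq var(F_\beta)$. The second holds because $K_\beta\subseteq var(F_\gamma)$ and $M(\gamma)\not\subseteq M(\beta)$.

In particular, $\gamma$ is wide. By Lemma 4, it follows that:

$(**)$ No demand $\delta$ on $F_\beta$ has both $K_\delta\subseteq var(F_\gamma)$ and $M(\gamma)\subseteq M(\delta)$.

**(2)** *$\gamma$ is top.* Otherwise there is $\delta\rhd\gamma$ with $M(\gamma)\subsetneq M(\delta)$. Its port is in $C$, so $K_\delta\subseteq var(F_\gamma)$. By $(**)$, $F_\delta\ne F_\beta$. The set $M(\delta)$ has a match through $t$ and is not contained in $M(\beta)$, so $K_\beta\not\subseteq K_\delta$ by (M3). Since
$$K_\beta\smallsetminus K_\delta\subseteq var(F_\gamma)\smallsetminus K_\delta\subseteq Z(\delta),$$
we get $\delta\rhd\beta$. This contradicts the choice of $\gamma$.

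**(3)** *$t$ lies in no demand $\beta'\ne\beta$.* Suppose it does. By (M1), $K_{\beta'}$ and $K_\beta$ are incomparable. There are three cases.

- If $K_{\beta'}\subseteq K_\gamma$, then (M3) contradicts $(**)$.
- If $K_\gamma\subseteq K_{\beta'}$, then $M(\beta')\subseteq M(\gamma)$, and $\beta'$ has only one cell by Lemma 4. As $\beta$ is inner, $\beta'\subseteq\beta$, contrary to (M1).
- Otherwise, $\gamma$ and $\beta'$ attack each other, because both keys lie in $var(F_\beta)$ and $Z(\gamma)$ meets that atom. The ports of $\beta,\beta',\gamma$ then form a fork.

By (3), every top demand is disjoint from all other demands.

Start with a top demand $\beta_0$ and any $t_0\in\beta_0$. Put $\beta_{k+1}=\gamma(\beta_k,t_k)$, and choose $t_{k+1}\in\beta_{k+1}$ that disagrees with $t_k$. This is possible by (1) and (2). Let $n$ be least such that $\beta_{n+1}=\beta_i$ for some $i\le n$. Consecutive demands are on different atoms, so $i<n$.

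By minimality, the demands other than $\beta_0,\dots,\beta_n$ have a solution contained in their union. Add $t_0,\dots,t_n$ to it. The resulting set meets every demand, and its only tuple in $\beta_k$ is $t_k$, for $k\le n$.

A match in this set must contain some $t_k$, and then meets $\beta_{k+1}$ by (1). For $k<n$ it would contain $t_{k+1}$, which disagrees with $t_k$. For $k=n$ it would contain $t_i$, which we have just excluded. So the set is a solution, a contradiction. ■

This completes the proof of Theorem 1.

## 6 Causality under Arbitrary Inclusion Dependencies

We now allow untyped and cascading INDs, FDs, and self-joins. We classify constraints and queries separately.

Call $\Sigma$ *determinate* if $D_1\cap D_2\models\Sigma$ whenever $D_1$, $D_2$ and $D_1\cup D_2$ satisfy $\Sigma$. Examples are sets of full INDs, and sets of keys together with foreign keys that reference them. The condition plays the role that convexity has for ontologies with closed predicates in [11], and our lower bound follows the same idea. The link between intersections and full dependencies is classical [12].

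**Theorem 2.** Let $\Sigma$ be a set of INDs and FDs.

(a) If $\Sigma$ is determinate, $\mathcal{CDP}(\mathcal Q,\Sigma)$ is in PTIME for every UCQ $\mathcal Q$.

(b) Otherwise, it is NP-complete for some BCQ that uses one additional predicate.

(c) A set of INDs alone is determinate iff it is equivalent, on finite instances, to a set of full INDs.

**Proof:** (a) Each $E\subseteq D$ has a least superset $cl(E)\subseteq D$ that satisfies $\Sigma$. A tuple $t$ belongs to it iff the largest subset of $D\smallsetminus\{t\}$ satisfying $\Sigma$ does not contain $E$. So $cl(E)$ is computable in polynomial time.

Let $W$ be a witness, and let $\mu$ be the image of a disjunct of $\mathcal Q(\bar a)$ in $W\cup\{\tau\}$. Then $\tau\in\mu$, and
$$cl(D^x\cup\mu)\smallsetminus\{\tau\}=cl(D^x\cup\mu)\cap W.$$
This set satisfies $\Sigma$, so it is also a witness. It suffices to test these polynomially many sets.

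(b) Let $D_1,D_2$ violate determinacy. Their intersection violates some IND $R[X]\subseteq S[Y]$ at a tuple $t$. Each $S$-tuple of $D_1\cup D_2$ that satisfies the IND at $t$ lies in exactly one of $D_1,D_2$. Call it *true* or *false* accordingly. Both kinds exist. With $T$ a new predicate, take the query
$$\exists\bar x\bar y\bar z\,\big(S(\bar x)\wedge S(\bar y)\wedge S(\bar z)\wedge T(\bar x,\bar y,\bar z)\big).$$

Given a 3-CNF formula, make a copy of $D_1\cup D_2$ for each letter, on disjoint sets of constants. In it, exactly the copy of $D_1\cap D_2$ is exogenous. For each clause, add as exogenous $T$-tuples all triples of true or false tuples, from the copies of its letters, that falsify its three literals. Add one more copy, entirely exogenous, and let $\tau=T(\bar w,\bar w,\bar w)$ for an $S$-tuple $\bar w$ of it. This instance satisfies $\Sigma$.

A satisfying assignment yields a witness, by keeping $D_1$ in the copies of true letters and $D_2$ in those of false letters. Conversely, a witness keeps a true or a false tuple for each letter, and choosing one per letter satisfies the formula.

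(c) Full INDs are preserved under intersections. Conversely, let $\Sigma$ be determinate, so that any two of its models intersect in a model. Let $D^*$ consist of all repetition-free tuples over $\{1,\dots,k\}$, with $k$ the maximum arity. It satisfies every IND.

For each $n$-ary $R$ there is then a least model $L_R\subseteq D^*$ containing $R(1,\dots,n)$. It is invariant under renaming the other constants, so it uses only $1,\dots,n$. Each of its tuples therefore describes a full IND from $R$. Together, these INDs imply $\Sigma$.

They also follow from $\Sigma$. If a model $D$ contains $R(b_1,\dots,b_n)$, the direct product $D\times D^*$ is a model containing $R((b_1,1),\dots,(b_n,n))$. It contains the corresponding copy of $L_R$, which projects into $D$. ■

For the classification of queries, recall that every BCQ is equivalent to a minimal one, all of whose endomorphisms are automorphisms [3].

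**Theorem 3.** Let $\mathcal Q$ be a minimal BCQ, possibly with self-joins and constants.

(a) If no two atoms share a variable, $\mathcal{CDP}(\mathcal Q,\Sigma)$ is in PTIME for every set $\Sigma$ of INDs and FDs.

(b) Otherwise, it is NP-complete for some set of four INDs that uses additional predicates.

**Proof:** (a) For each atom $A$, let $W_A$ be the largest subset of $D\smallsetminus\{\tau\}$ that satisfies $\Sigma$ and contains no instantiation of $A$. Every witness $W$ lies in some $W_A$. Then $W_A\cup\{\tau\}=W_A\cup(W\cup\{\tau\})$ satisfies $\Sigma$, so $W_A$ is a witness too. It suffices to test the sets $W_A$.

(b) Let the distinct atoms $A_0,A_1$ share a variable, and let $\mathcal Q_1$ be their connected component under sharing of variables. We reduce from satisfiability of CNF formulas in which each clause is all-negative or all-positive [6].

For each letter $v$, take a copy of $\mathcal Q_1$ with its variables replaced by fresh constants. Only the copies $A_0^v,A_1^v$ of $A_0,A_1$ are endogenous. Add one such copy of the whole of $\mathcal Q$, in which only the copy $\tau$ of $A_0$ is endogenous.

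A subinstance containing the exogenous tuples satisfies $\mathcal Q$ iff it contains an entire copy of $\mathcal Q_1$. Indeed, a homomorphism from $\mathcal Q$, followed by the projection of the copies to $\mathcal Q$, is an automorphism. It maps some component onto $\mathcal Q_1$, with variables going to variables. By connectivity, the homomorphism maps that component onto a single copy.

For $b\in\{0,1\}$, introduce predicates $C_b(c)$ and $S_b(c,\bar x)$. Take the IND $C_b[c]\subseteq S_b[c]$, and the full IND from $S_b[\bar x]$ to the predicate of $A_b$. Put the negative clauses in $C_0$ and the positive ones in $C_1$, as exogenous tuples. For each letter $v$ of a clause $c$ in $C_b$, add an endogenous $S_b$-tuple that pairs $c$ with the values of $A_b^v$.

A witness must keep, for each clause in $C_b$, the tuple $A_b^v$ for one of its letters $v$. It cannot keep both $A_0^v$ and $A_1^v$. Any selection with these two properties extends to a witness. So $\tau$ is a cause iff the formula is satisfiable. ■

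## 7 Conclusions

For natural-join queries under typed, non-cascading INDs, the intractability found in [15] has two sources, strong pairs and forks. When both are absent, causes can be recognized in polynomial time by repeatedly discarding tuples that cannot be isolated.

Theorems 2 and 3 apply beyond that class, but they do not classify individual pairs. We leave that finer question open for self-joins, for untyped or cascading INDs, and for combinations with FDs. We have also not classified the complexity of responsibility under ICs.
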